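# How Well Can a Ranking Tree Rank? Sharp Bounds for Splits That Read Few Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rate bounds for the TREERANK algorithm assume that the optimal level sets are available as splits, whereas practical splits read only a few coordinates. We determine what this restriction costs for every tree whose leaves are ranked from left to right, whatever its depth and however it is trained. The model consists of two Gaussian classes in $\mathbb R^d$ with a common covariance. Constants depend only on their Mahalanobis distance and on bounds for the spectrum of the correlation matrix. For every discriminant direction we give an explicit quantity $K(w)$ such that, up to constants, $K(w)$ coordinates per split are necessary and sufficient to come within a small distance $w^2$ of the optimal ROC curve, both in AUC and in sup norm. For independent, equally informative features and splits reading $k=r\sqrt d$ coordinates, the best AUC exceeds $1/2$ by $\Theta(r\sqrt{\log(1/r)})$ when $r\le 1/2$. It falls short of the optimum by $\Theta(r^{-2}\log r)$ when $2\le r<\sqrt d/2$. In this example, greedy splitting on $k$ coordinates can be nearly optimal only if $k\sim d$. The trees attaining our bounds are built from the true distribution, and their size is not controlled.**

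***Index Terms*—Bipartite Ranking, ROC Curve, AUC, Ranking Tree, Lower Bound, Decision List, Reverse Water-Filling.**

## I. INTRODUCTION

A ranking tree places every instance sent to the left of a node above every instance sent to its right. Clémençon and Vayatis [1] introduced the TREERANK algorithm for growing such trees. They bounded the distance from its ROC curve to the optimal one, assuming that the candidate splits include all level sets of the regression function. Their simulation with two Gaussian classes shows that perpendicular splits can make errors which further growth never repairs. As a remedy, they suggest forming each split by merging the leaves of a subtree of prescribed depth, an idea developed into the LEAFRANK procedure in [2]. Two questions follow. How rich must the splits be? And is the obstacle the greedy search, or the left-to-right ordering itself?

We answer both questions for Gaussian classes with a common, well-conditioned covariance. The lower bounds hold for all ranking trees, so that neither more data nor another splitting criterion can overcome them. They are matched by lists of rectangles. With $d$ independent and equally informative features, all trees whose splits read $o(\sqrt d)$ coordinates are asymptotically no better than a random ordering. If the splits may read $k\gg\sqrt d$ coordinates, some tree is asymptotically optimal. TREERANK does not find it unless $k\sim d$.

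We know of no earlier quantitative lower bound that covers all ranking trees. The closest results come from circuit complexity. O'Donnell and Wimmer [3], adapting a random construction of Talagrand [4], approximate the majority of $d$ bits by a disjunction of conjunctions of $O(\sqrt d)$ bits. Average sensitivity bounds [5] show that this order is needed. Further results on Boolean functions appear in [6], and De, Nadimpalli and Servedio [7] obtain Gaussian analogues for the approximation of balls by polytopes. The scale $\sqrt d$, the use of random conjunctions and the counting of sensitive coordinates all come from this literature.

Those works approximate one set. A ranking must approximate a nested family of sets, and the AUC controls them only on average. Our results treat this problem for every weight vector and for correlated features, and they give the dependence on the accuracy with no logarithmic gap. The answer involves the reverse water-filling of rate-distortion theory [8]. That theory was applied to regression trees by Tan, Agarwal and Yu [9], for whom the limited resource is the number of leaves. Here the number of leaves is unrestricted.

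Section II describes the model and the trees. Section III states the general bounds. Section IV works out an example and compares the best tree with the greedy one. The proofs are in the appendices.

## II. RANKING TREES WITH SPLITS OF BOUNDED ORDER

### A. Setup

Negative instances have law $H=\mathcal N(0,\Sigma)$ and positive instances have law $G=\mathcal N(m,\Sigma)$ on $\mathbb R^d$, with $m\neq0$. We rescale the coordinates so that $\Sigma$ has unit diagonal, and assume that its eigenvalues lie in $[1/\chi,\chi]$. Set
$$\delta=(m^\top\Sigma^{-1}m)^{1/2},\qquad u=\Sigma^{-1}m/\delta,\qquad Z=\langle u,X\rangle .$$
After changing signs of coordinates, we may assume that all $u_j\ge0$.

Let $\varphi$ and $\Phi$ be the standard normal density and cdf, and let $\bar\Phi=1-\Phi$. The likelihood ratio is $L=dG/dH=e^{\delta Z-\delta^2/2}$. Hence $Z$ is an optimal scoring function, and
$$\mathrm{ROC}^*(\alpha)=\Phi(\delta+\Phi^{-1}(\alpha)).$$
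The ROC curve of a scoring function $s$ is traced by the points $(H\{s>t\},G\{s>t\})$, with linear interpolation across jumps. As in [1], we use the losses
$$d_1(s)=\mathrm{AUC}^*-\mathrm{AUC}(s),\qquad d_\infty(s)=\sup_\alpha\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\},$$
where AUC is the area under the curve. Clearly $d_1\le d_\infty$.

The positive constants $c,C,w_0$, and those implicit in $\asymp$, depend only on $(\delta,\chi)$. In particular they do not depend on $d$ or $u$. We write $|\cdot|$ for the Euclidean norm.

### B. The order of a split

**Definition 1** (Order). *A Borel set $A$ has order at most $k$ if there is a Borel map $x\mapsto S_A(x)\subset\{1,\dots,d\}$, with $\#S_A(x)\le k$, such that $\mathbb I_A(x')=\mathbb I_A(x)$ whenever $x'$ agrees with $x$ on $S_A(x)$.*

This is the certificate complexity of $A$, and it is unchanged by complementation. Perpendicular splits have order one. A Borel set depending on $k$ coordinates has order at most $k$. So does any union of leaves of a depth-$k$ tree with perpendicular cuts, which is the split proposed in [1, Section VI].

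**Definition 2** (Trees and lists). *A ranking tree is a finite binary tree with a set, its split, at each internal node. An instance goes left if it belongs to the split, and scores decrease from the leftmost leaf to the rightmost. The cell of a node is the set of instances reaching it. We write $\mathcal T_k$ for the scoring functions of trees whose splits have order at most $k$.*

*A $k$-rule is an intersection of at most $k$ half-spaces perpendicular to the axes. We write $\mathcal L_k\subset\mathcal T_k$ for the lists of $k$-rules, that is, the trees whose splits are $k$-rules and whose left children are all leaves.*

### C. A complexity measure

**Definition 3.** *For $0<w<|u|$, let $\lambda>0$ solve*
$$\sum_j\min(u_j^2,\lambda^2)=w^2,$$
*let $R_j=\log\max(1,u_j/\lambda)$, and set*
$$K(w)=\sum_{j=1}^d\min\Big\{1,\ \frac{u_j\sqrt{R_j}}{w}\Big\}.$$

Since $\lambda<\max_ju_j$, we have $\lambda\le w$. The number $R_j$ is the rate which reverse water-filling assigns to the $j$-th of $d$ independent Gaussian sources of variances $u_j^2$, at total distortion $w^2$.

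## III. APPROXIMATION OF THE OPTIMAL ROC CURVE

### A. Matching bounds

**Theorem 4.** *In the model of Section II-A, the following hold for all $0<w\le w_0$.*

(i) *If $k<K(w)/(2\sqrt\chi)$, then every $s\in\mathcal T_k$ satisfies*
$$d_\infty(s)\ge d_1(s)\ge c\,w^2 .$$

(ii) *If $k\ge10K(w)+2$, then some $s\in\mathcal L_k$ satisfies*
$$d_1(s)\le d_\infty(s)\le C\,w^2 .$$

For (i), we show that an accurate tree has a cell which resembles a half-space inside a slab of width about $w$. An instance outside that cell is excluded by a single split, so it stays excluded when a coordinate not read by that split is shifted. Shifting a randomly chosen coordinate is hard to detect, yet it moves $Z$. The split must therefore read many coordinates.

For (ii), we let rectangles arrive according to a Poisson process, and rank each instance by the time at which it is first covered. The intensity is chosen so that the covering rate is roughly proportional to $e^{Z/w}$.

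Remark 1. (SHAPE OF THE TREE.) The lower bound allows arbitrary trees and measurable splits, while the upper bound uses only lists of rectangles. Up to the constants in Theorem 4, these two classes are equally powerful.

### B. The two extremes

**Proposition 5.** *We have $\inf_{s\in\mathcal T_k}d_1(s)=0$ if and only if $u$ has at most $k$ nonzero coordinates.*

Thus, in the five-dimensional setting of [1] with a separator in general position, even arbitrary splits on four coordinates leave an error bounded away from zero. When $k$ is small and the signal is spread out, almost all the ranking information is lost.

**Proposition 6.** *For all $s\in\mathcal T_k$, $T\ge0$ and $\alpha\in[0,1]$,*
$$\mathrm{ROC}(s,\alpha)-\alpha\le2kT\|m\|_\infty+\sqrt\chi\,|m|\,e^{-T^2/(4\chi)}.$$

Remark 2. (PRUNING.) Theorem 4(i) and Propositions 5 and 6 remain valid if arbitrary runs of consecutive leaves are merged. See Appendix B.

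Remark 3. (SMALL CELLS.) The consistency argument sketched in [1] for trees with shrinking cells uses a histogram estimate of the regression function, and so sorts the leaves by their proportions of positive labels. Proposition 5 shows that small cells do not suffice for the left-to-right order. The same is true on a bounded space, since applying $\Phi$ to each coordinate changes neither orders nor ROC curves. Our lower bounds do not cover a global re-sorting of the leaves, nor committees of trees.

## IV. AN EXAMPLE AND THE COST OF GREEDY SPLITTING

### A. Equally informative features

**Theorem 7.** *Let $\Sigma=I$ and $u_j=d^{-1/2}$ for all $j$. Let $1\le k<d/2$ and $r=k/\sqrt d$.*

(i) *For $i\in\{1,\infty\}$,*
$$\inf_{s\in\mathcal T_k}d_i(s)\asymp\min\Big\{1,\frac{\log(2+r)}{r^2}\Big\}.$$

(ii) *If $r\le1/2$, then*
$$\sup_{s\in\mathcal T_k}\mathrm{AUC}(s)-\frac12\ \asymp\ \sup_{s\in\mathcal T_k}\sup_\alpha\{\mathrm{ROC}(s,\alpha)-\alpha\}\ \asymp\ r\sqrt{\log(1/r)} .$$

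*Both statements also hold with $\mathcal L_k$ in place of $\mathcal T_k$.*

In particular, the best AUC with perpendicular splits is $1/2+\Theta(\sqrt{(\log d)/d})$, although $\mathrm{AUC}^*=\Phi(\delta/\sqrt2)$ in every dimension.

### B. Comparison with TREERANK

At the root, TREERANK maximizes the empirical version of $G(A)-H(A)$ over a class of splits. Its population version uses the true probabilities. For $1\le k\le d$, set
$$\delta_k^2=\max_{\#S=k}m_S^\top(\Sigma_{SS})^{-1}m_S .$$

**Proposition 8.** *Run the population version of TREERANK, to any depth, with all Borel sets depending on at most $k$ coordinates. Its output satisfies*
$$d_\infty(s)\ge\varphi(\delta)(\delta-\delta_k),\qquad d_1(s)\ge c\,(\delta-\delta_k)^2 .$$
*For the empirical version run with half-spaces depending on at most $k$ coordinates, the lower limits of the losses obey the same bounds almost surely as the sample size grows.*

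In Theorem 7 we have $\delta_k=\delta\sqrt{k/d}$. At $k=\lfloor d/3\rfloor$, the greedy tree therefore has an error of constant order, while the best tree has error of order $(\log d)/d$.

Remark 4. (DECAYING WEIGHTS.) Let $\Sigma=I$ and $u_j\propto j^{-q}$ with $1/2<q<1$, and let constants depend on $q$ too. The choice $\lambda=u_n$, with $2\le n\le d$, gives $w^2\asymp n^{1-2q}$ and
$$K(w)\asymp\sum_{j<n}\min\big\{1,\ n^{-1/2}(n/j)^q\sqrt{\log(n/j)}\big\}\asymp\sqrt n .$$
For $d\ge Ck^2$, Theorem 4 shows that the best error is of order $k^{-2(2q-1)}$. By Proposition 8, the sup-norm error of TREERANK is at least of order $k^{-(2q-1)}$, the square root of the best error.

## V. CONCLUSION

For Gaussian classes with a common, well-conditioned covariance, the function $K$ describes the accuracy available to ranking trees with splits of given order. With independent and equally informative features, the left-to-right ordering is the obstacle below order $\sqrt d$, and the greedy search is the obstacle between $\sqrt d$ and $d$. We have not addressed how many leaves are needed in this intermediate range, or how to find a good tree efficiently.

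## APPENDIX A - PROPERTIES OF THE GAUSSIAN MODEL

Write $\rho=\mathrm{ROC}^*$, and let $\zeta$ denote a standard normal variable.

**Proposition 9.** *The following properties hold.*

1) **Decomposition.** *$X=Z\,\Sigma u+W$, where $W$ is a centered Gaussian vector, independent of $Z$, with the same law under $H$ and $G$. The law of $Z$ is $\mathcal N(0,1)$ under $H$ and $\mathcal N(\delta,1)$ under $G$. Moreover $|\Sigma u|^2\le\chi$ and $|u|^2\ge1/\chi$.*

2) **Optimal curve.** *$\rho'(\bar\Phi(z))=e^{\delta z-\delta^2/2}$ and $\rho''\le-2\delta e^{-\delta^2}$. Also $G(A)\le C\,H(A)^{1/2}$ for every event $A$, and $|\rho(\alpha)-\rho(\alpha')|\le C|\alpha-\alpha'|^{1/2}$.*

3) **Poincaré inequality and concentration** [10]. *If $\xi$ is Gaussian with covariance at most $\chi I$, then $\mathrm{Var}\,\psi(\xi)\le\chi\,\mathbb E|\nabla\psi(\xi)|^2$ for locally Lipschitz, square integrable $\psi$. If $\psi$ is $l$-Lipschitz and $y\ge0$, then $\mathbb P\{\psi(\xi)>\mathbb E\psi(\xi)+y\}\le e^{-y^2/(2\chi l^2)}$.*

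4) **Pointwise bound.** *If $\psi\ge0$ is locally Lipschitz on $\mathbb R$, and $\psi,\psi'$ have polynomial growth, then $\sup_z\varphi(z)\psi(z)\le\mathbb E\psi(\zeta)+\mathbb E|\psi'(\zeta)|$.*

*Proof:* Item 1 follows from $u^\top\Sigma u=1$ and $m=\delta\Sigma u$. Item 2 follows from $\rho''(\bar\Phi(z))=-\delta\sqrt{2\pi}\,e^{(z+\delta)^2/2-\delta^2}$ and from the Cauchy–Schwarz inequality with $\mathbb E_HL^2=e^{\delta^2}$. For item 4, write
$$\psi(z)=\mathbb E\psi(\zeta)+\int_{-\infty}^z\psi'\Phi-\int_z^\infty\psi'\bar\Phi .$$
Since $\Phi/\varphi$ is increasing, $\varphi(z)\Phi(y)\le\varphi(y)$ for $y<z$. By symmetry, $\varphi(z)\bar\Phi(y)\le\varphi(y)$ for $y>z$. ∎

## APPENDIX B - PROOFS

Throughout, $a_j=u_j/w$, and $\triangle$ denotes symmetric difference. We take $w_0<\chi^{-1/2}$, so that $K(w)$ is defined for $w\le w_0$.

### Proof of Theorem 4(i)

Given a tree $s$, tile $[0,1]$ from left to right by closed intervals whose lengths are the $H$-masses of its leaves. The interval of an internal node is the union of those of its leaves. Draw $X\sim H$, and then draw $V$ uniformly in the interval of the leaf containing $X$. Set $U=\bar\Phi(Z)$. Both $U$ and $V$ are uniform on $[0,1]$. They are the ideal rank and the assigned rank of $X$.

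**Lemma 10.** $d_1(s)\ge\delta e^{-\delta^2}\,\mathbb E(U-V)^2$.

*Proof:* We have $\mathrm{ROC}(s,\alpha)=\mathbb E[L\,\mathbb I\{V\le\alpha\}]$ and $\rho(\alpha)=\mathbb E[L\,\mathbb I\{U\le\alpha\}]$, with $L=\rho'(U)$. Integrating over $\alpha$ and using $\mathbb E\rho(U)=\mathbb E\rho(V)$ gives
$$d_1(s)=\mathbb E[\rho(U)+\rho'(U)(V-U)-\rho(V)].$$
Now apply the bound on $\rho''$. ∎

Let $\nu_t$ be the law of $(t+w\zeta)\Sigma u+W$, with $\zeta$ independent of $W$. Then
$$\frac{d\nu_t}{dH}=\frac{\varphi((Z-t)/w)}{w\,\varphi(Z)} .\tag{1}$$

**Lemma 11.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,w_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $w\le w_\varepsilon$ and some $s\in\mathcal T_k$ has $\mathbb E(U-V)^2\le c_\varepsilon w^2$, then there are $t\in\mathbb R$ and a finite intersection $A$ of sets of order at most $k$ such that*
$$\nu_t(A\triangle\{Z\le t\})\le\varepsilon.\tag{2}$$

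*Proof:* Let $\ell=\sqrt{3/\varepsilon}$ and $w_\varepsilon=1/(8\ell)$. The segment $[1/4,3/4]$ contains at least $1/(16\ell w)$ disjoint open intervals of length $4\ell w$. One of them, $J$, satisfies
$$\mathbb E[(U-V)^2\,\mathbb I\{U\in J\}]\le16\ell c_\varepsilon w^3.\tag{3}$$
Let $J'$ and $J''$ be the open intervals with the same center and lengths $2\ell w$ and $\ell w$.

Suppose that the interval of some leaf contains $J'$. If $X$ is in that leaf, the conditional variance of $V$ is at least $\ell^2w^2/3$. If $X$ is not in it and $U\in J''$, then $|U-V|\ge\ell w/2$. The left side of (3) is then at least $\ell^3w^3/4$, which is impossible for $c_\varepsilon<\ell^2/64$.

The deepest node whose interval contains $J'$ is therefore internal. The intervals of its children meet at some $\alpha\in J'$, and one of them has length at least $\ell w$. Let $A$ be the cell of that child. It is an intersection of splits and complements of splits. Define $t$ by $\bar\Phi(t)=\alpha$. Let $A^*=\{U\ge\alpha\}=\{Z\le t\}$ if the child is the right one, and $A^*=\{Z\ge t\}$ otherwise.

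If $X\in A\triangle A^*$ and $|U-\alpha|\le\ell w/2$, then almost surely either $\alpha$ lies between $U$ and $V$, or $|V-\alpha|\ge\ell w$. In both cases $|U-V|\ge|U-\alpha|$, and $U\in J$. On $\{U\in J\}$ we have $|Z|<1$, so the density (1) is at most $2/w$. We now split $A\triangle A^*$ into three parts.

- Where $|U-\alpha|>\ell w/2$, we have $|Z-t|>\ell w$. This part has $\nu_t$-mass at most $\ell^{-2}=\varepsilon/3$.
- Where $|U-\alpha|\le\varepsilon w/12$, the mass is at most $(2/w)(\varepsilon w/6)=\varepsilon/3$.
- By (3) and Markov's inequality, the rest has mass at most $(2/w)\cdot16\ell c_\varepsilon w^3\cdot144/(\varepsilon w)^2$. This is at most $\varepsilon/3$ for small $c_\varepsilon$.

Thus $\nu_t(A\triangle A^*)\le\varepsilon$. If $A^*=\{Z\ge t\}$, apply the map $x\mapsto-x$, which preserves orders and sends $\nu_t$ to $\nu_{-t}$. ∎

The next lemma combines a count of sensitive coordinates with the second-moment calculation familiar from sparse signal detection [11].

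**Lemma 12.** *Suppose that a finite intersection $A$ of sets of order at most $k$ satisfies (2). Let $\theta\in[0,1]^d$, $\tau\in[0,\infty)^d$ and $b_j=a_j\tau_j$. Then*
$$k\Big(\frac12+\varepsilon\Big)\ge\sum_j\theta_j\Big(\Phi(b_j)-\frac12\Big)-\sqrt{\varepsilon\Gamma},$$
*where*
$$\Gamma=\sum_{i,j}\theta_i\theta_j\Big(\exp\big(b_ib_j+\chi\tau_j^2\,\mathbb I\{i=j\}\big)-1\Big).$$

*Proof:* Let $f=1-\mathbb I_A$ and $h=\mathbb I\{Z>t\}$, and let $(e_j)$ be the standard basis. If $f(x)=1$, then $x$ lies outside one of the sets defining $A$. All but at most $k$ coordinates can be changed without entering that set. Hence, for every $x$,
$$\sum_j\theta_j\big(f(x)-f(x-\tau_je_j)\big)\le kf(x).$$

All expectations below are under $\nu_t$. Let $L_j$ be the density, with respect to $\nu_t$, of the translate of $\nu_t$ by $-\tau_je_j$. Put $\Psi=\sum_j\theta_j(1-L_j)$. Integrating the last display gives $\mathbb E[f\Psi]\le k(1/2+\varepsilon)$. Since $Z\sim\mathcal N(t,w^2)$, we also have $\mathbb E[h\Psi]=\sum_j\theta_j(\Phi(b_j)-1/2)$. By the Cauchy–Schwarz inequality and (2), it remains to show that $\mathbb E\Psi^2\le\Gamma$.

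By (1), $\nu_t$ is Gaussian with inverse covariance $Q=\Sigma^{-1}+(w^{-2}-1)uu^\top$. Therefore
$$\mathbb E\Psi^2=\sum_{i,j}\theta_i\theta_j\big(e^{\tau_i\tau_jQ_{ij}}-1\big).$$
We have $0\preceq Q\preceq\chi I+aa^\top$. By the Schur product theorem, entrywise integer powers preserve this ordering of positive semidefinite matrices. Expanding the exponential gives the claim. ∎

To prove the theorem, choose
$$\theta_j=\min(1,u_j/\lambda),\qquad\tau_j=\min\Big\{\frac1{a_j},\sqrt{\frac{1+R_j}{\chi}}\Big\},\qquad\Theta=\sum_j\theta_jb_j,$$
with $1/0=\infty$. Then
$$\chi^{-1/2}\min\{1,a_j\sqrt{1+R_j}\}\le b_j\le1 .$$
Since $\theta_j=1$ whenever $R_j>0$, we get $\sqrt\chi\,\Theta\ge K(w)$. Since $\lambda\le w$, we also get
$$\sqrt\chi\,\Theta\ge\Theta_0:=\sum_j\theta_j\min(1,a_j)\ge\frac{\sum_j\min(u_j,\lambda)^2}{\lambda w}=\frac w\lambda .$$

Next we check that
$$\theta_je^{\chi\tau_j^2}\le e^\chi\,\frac w\lambda\,\min(1,a_j).$$
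If $a_j\le1$, the left side is at most $\theta_je^{1+R_j}=eu_j/\lambda$. If $a_j>1$, then $\tau_j<1$ and the left side is at most $e^\chi$.

The diagonal terms of $\Gamma$ therefore sum to at most $e^{1+\chi}(w/\lambda)\Theta_0\le\chi e^{1+\chi}\Theta^2$. The other terms sum to at most $2\Theta^2$, because $e^y-1\le2y$ on $[0,1]$. So $\Gamma\le C\Theta^2$.

As $\Phi(b)-1/2\ge b/3$ on $[0,1]$, Lemma 12 reads
$$k(1/2+\varepsilon)\ge(1/3-\sqrt{C\varepsilon})\,\Theta .$$
Fix $\varepsilon$, depending only on $\chi$, so small that this implies $k\ge\Theta/2\ge K(w)/(2\sqrt\chi)$. If $k<K(w)/(2\sqrt\chi)$ and $w\le w_\varepsilon$, Lemma 11 then forces $\mathbb E(U-V)^2>c_\varepsilon w^2$ for every $s\in\mathcal T_k$. Lemma 10 completes the proof. ∎

### Proof of Theorem 4(ii)

We first allow randomized scores. Let $\gamma$ be minus the logarithm of a standard exponential variable, independent of $X$ under both classes. We keep the letters $H$ and $G$ for the joint laws. The first lemma rests on the classical link between exponential races and Gumbel noise [12].

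**Lemma 13.** *Let $\pi$ be a $\sigma$-finite Borel measure on $k$-rules, parametrized by their coordinates and thresholds. Assume that $\Lambda(x)=\pi\{B:x\in B\}$ is positive and finite for all $x$. Then the ROC curve of $\log\Lambda(X)+\gamma$ is a uniform limit of ROC curves of elements of $\mathcal L_{k+2}$.*

*Proof:* This curve is the graph of a continuous increasing function, parametrized by
$$\alpha_t=\mathbb E_H[1-e^{-t\Lambda(X)}],\qquad\beta_t=\mathbb E_G[1-e^{-t\Lambda(X)}],\qquad t\in[0,\infty].$$
Fix an integer $p$, and choose $t_1<\dots<t_p$ with $\beta_{t_i}=i/(p+1)$.

Partition $\mathbb R$ into finitely many intervals $I_l$ such that each slab $\{x_1\in I_l\}$ has mass at most $1/n$ under both $H$ and $G$. Independently for each $l$, draw a Poisson process of pairs (rule, time) with intensity $\pi\otimes dt$. Let $A_t$ be the union of the sets $B\cap\{x_1\in I_l\}$, over all $l$ and all rules $B$ of the $l$-th process with time at most $t$.

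A given $x$ belongs to $A_t$ with probability $1-e^{-t\Lambda(x)}$, so $H(A_t)$ has mean $\alpha_t$. It is a sum of independent terms bounded by the masses of the slabs, so its variance is at most $1/n$. The same holds for $G(A_t)$ and $\beta_t$. For large $n$, some realization therefore makes all $p$ points $(H(A_{t_i}),G(A_{t_i}))$ as close as we wish to $(\alpha_{t_i},\beta_{t_i})$.

Each $A_{t_i}$ is a countable union of $(k+2)$-rules. Replace these sets by nested finite subunions of nearly the same masses. List the rules of the first subunion, then those of the second, and so on. The ROC curve of this list passes arbitrarily close to the $p$ chosen points. By monotonicity of both curves and continuity of the target, their uniform distance can be made less than $2/(p+1)$. ∎

Below, $\|\cdot\|_4$ is the norm of $L^4(H)$, and gradients are taken in $x$.

**Lemma 14.** *Let $\Delta$ be a function of $(X,\gamma)$ such that $Z+\Delta$ has a continuous law. Suppose that $|\Delta|\le D(X,\gamma)$, where $D$ is Lipschitz in $x$ and $\|D\|_4+\|\nabla D\|_4\le v$. Then $d_\infty(Z+\Delta)\le Cv^2$.*

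*Proof:* By Hölder's inequality, $D$ and $|\nabla D|$ have norms at most $Cv$ in $L^3(G)$. Apply Proposition 9(4) to $z\mapsto D((z+\delta)\Sigma u+W,\gamma)^3$, and integrate over $(W,\gamma)$. For every $z$, we obtain
$$\varphi(z-\delta)\,\mathbb E[D^3\mid Z=z]\le\mathbb E_GD^3+3\sqrt\chi\,\mathbb E_G[D^2|\nabla D|]\le Cv^3 .$$
Markov's inequality then gives, for every $t$,
$$\mathbb E_G\big[|Z-t|\,\mathbb I\{|Z-t|\le D\}\big]\le\int_{\mathbb R}|y|\min\Big(1,\frac{Cv^3}{|y|^3}\Big)dy\le Cv^2.\tag{4}$$

Define
$$A=\{Z+\Delta>t\},\qquad A'=\{Z+\Delta\,\mathbb I\{D\le1\}>t\},\qquad A^*=\{Z>t\},$$
and let $l=e^{\delta t-\delta^2/2}$. On $A'\triangle A^*$ we have $|Z-t|\le\min(D,1)$, and hence $|1-l/L|\le C|Z-t|$. The event $A^*$ maximizes $G-lH$, so $\rho(\alpha)-l\alpha\le(G-lH)(A^*)$ for all $\alpha$. By (4),
$$\begin{aligned}\rho(H(A'))-G(A')&\le(G-lH)(A^*)-(G-lH)(A')\\&=\mathbb E_G\big[|1-l/L|\,\mathbb I_{A'\triangle A^*}\big]\le Cv^2 .\end{aligned}$$
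Finally, $H(A\triangle A')\le H\{D>1\}\le v^4$. By Proposition 9(2), replacing $A'$ by $A$ changes the left side by at most $Cv^2$. ∎

**The intensity.** Partition the coordinates into
$$\begin{aligned}J_0&=\{j:R_j<1\},\\J_1&=\{j:R_j\ge1,\ a_j\sqrt{R_j}<1\},\\J_2&=\{j:R_j\ge1,\ a_j\sqrt{R_j}\ge1\}.\end{aligned}$$
Let $\kappa=\sum_{J_1}a_j\sqrt{R_j}$, so that $\kappa+\#J_2\le K(w)$. For $j\in J_1$, let $T_j=3\sqrt{R_j}$ and $y_j=a_j(x_j+T_j)_+$. Set $M=\sum_{J_1}y_j$.

For each $S\subset J_1$ with $\#S\le10\kappa$, consider the rules $\{x:x_j>z_j\text{ for all }j\in S\cup J_2\}$. Give their thresholds the measure
$$\prod_{j\in S}a_je^{a_j(z_j+T_j)}\,\mathbb I\{z_j>-T_j\}\,dz_j\ \prod_{j\in J_2}a_je^{a_jz_j}\,dz_j .$$
If $S\cup J_2$ is empty, this means a unit mass on the rule $\mathbb R^d$. Let $\pi$ be the sum of these measures. Its rules involve at most $10K(w)$ half-spaces, and
$$\Lambda(x)=\exp\Big(\sum_{J_2}a_jx_j\Big)F(y),\qquad F(y)=\sum_{S\subset J_1,\ \#S\le10\kappa}\ \prod_{j\in S}(e^{y_j}-1).$$

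Include each $j\in J_1$ in a random set, independently, with probability $1-e^{-y_j}\le y_j$. Then $e^{-M}F(y)$ is the probability that this set has at most $10\kappa$ elements. By Markov's inequality, it is at least $1/2$ when $M\le5\kappa$. When $M>5\kappa$, monotonicity of $F$ gives $F(y)\ge F(5\kappa y/M)\ge e^{5\kappa}/2$. In all cases,
$$0\le M-\log F(y)\le\log2+(M-5\kappa)_+ .$$

Define
$$g(x)=\sum_{J_1}u_j(-x_j-T_j)_+-\sum_{J_0}u_jx_j,\qquad g_0=g-\mathbb E_Hg .$$
Up to an additive constant, $w(\sum_{J_2}a_jx_j+M)$ equals $Z+g_0$. Hence, up to an additive constant, $w(\log\Lambda+\gamma)=Z+\Delta$ with
$$|\Delta|\le D:=|g_0|+w(M-5\kappa)_++w(1+|\gamma|).$$

**Moment bounds.** Almost everywhere,
$$|\nabla g|^2=\sum_{J_1}u_j^2\,\mathbb I\{x_j<-T_j\}+\sum_{J_0}u_j^2 .$$
The triangle inequality in $L^2(H)$ and the bound $\bar\Phi(T)\le e^{-T^2/2}$ give
$$\|\nabla g\|_4^2\le\sum_{J_1}u_j^2e^{-9R_j/4}+\sum_{J_0}u_j^2\le e^2\sum_j\min(u_j^2,\lambda^2)=e^2w^2 .$$
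The Poincaré inequality, applied to $g_0$ and to $g_0^2$, yields
$$\|g_0\|_4^4\le\chi^2\|\nabla g\|_4^4+4\chi\|g_0\|_4^2\|\nabla g\|_4^2 .$$
Therefore $\|g_0\|_4\le Cw$.

If $\kappa=0$, then $M=0$. Otherwise $\mathbb E_HM\le\sum_{J_1}a_j(T_j+1)\le4\kappa$. Moreover $M$ is $\sqrt\kappa$-Lipschitz, because $a_j<1\le\sqrt{R_j}$ on $J_1$. For $y\ge0$, Gaussian concentration gives
$$H\{M>5\kappa+y\}\le e^{-(\kappa+y)^2/(2\chi\kappa)}\le e^{-\kappa/(2\chi)-y/\chi}.$$
It follows that $\|(M-5\kappa)_+\|_4\le C$ and $\|\nabla(M-5\kappa)_+\|_4\le\sqrt\kappa\,e^{-\kappa/(8\chi)}\le C$.

Altogether, $\|D\|_4+\|\nabla D\|_4\le Cw$. Lemma 14 gives $d_\infty(\log\Lambda+\gamma)\le Cw^2$, and Lemma 13 provides the required list. ∎

### Proof of Proposition 5

Let $u$ have $n$ nonzero coordinates. If $n\le k$, the sets $\{Z>t\}$ have order at most $k$, and trees built from them interpolate $\rho$ on arbitrarily fine grids.

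If $n>k$, choose $b>0$ with $n(\Phi(b)-1/2)>k/2$. Take $\theta_j=1$ and $\tau_j=bw/u_j$ on the support of $u$, and $\theta_j=\tau_j=0$ elsewhere. For all small $w$ we have $\tau_j\le1$, so that $\Gamma\le n^2e^{b^2+\chi}$. The conclusion of Lemma 12 therefore fails for some $\varepsilon>0$ independent of $w$. Fix one such $w\le w_\varepsilon$. Lemmas 10 and 11 give $d_1(s)\ge\delta e^{-\delta^2}c_\varepsilon w^2$ for all $s\in\mathcal T_k$. ∎

### Proof of Proposition 6

The ROC curve is piecewise linear, so it suffices to bound $\mathbb E_Gf-\mathbb E_Hf$, where $f$ is the indicator of the first $i$ leaves.

Consider the path from the root to the $i$-th leaf. The value $f(x)$ is determined by the node at which $x$ leaves this path, or by the fact that it never does. Let $S(x)=S_A(x)$, where $A$ is the split at that node, and let $S(x)=\emptyset$ if $x$ never leaves. Suppose that $x$ and $x'$ differ only in coordinate $j$ and that $f(x)\ne f(x')$. The earlier of their exit nodes separates them, so $j\in S(x)\cup S(x')$.

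Let $X\sim\mathcal N(tm,\Sigma)$ and $\xi=\Sigma^{-1}(X-tm)$. Then
$$\frac{d}{dt}\mathbb Ef(X)=\sum_jm_j\,\mathbb E[f(X)\xi_j].$$
The variable $\xi_j$ is centered Gaussian, with variance at most $\chi$, and is independent of $(X_l)_{l\ne j}$. Let $X^{(j)}$ be obtained by redrawing $X_j$ from its conditional law given the other coordinates. It has the law of $X$ and is independent of $\xi_j$.

Let $\bar\xi_j$ be $\xi_j$ clipped to $[-T,T]$. It is centered, so
$$|\mathbb E[f(X)\bar\xi_j]|=|\mathbb E[(f(X)-f(X^{(j)}))\bar\xi_j]|\le2T\,\mathbb P\{j\in S(X)\}.$$
The clipped variables thus contribute at most $2kT\|m\|_\infty$ to the derivative.

The remainder $\sum_jm_j(\xi_j-\bar\xi_j)$ is centered. By the Poincaré inequality for $\xi$, its variance is at most
$$\chi\sum_jm_j^2\,\mathbb P\{|\xi_j|>T\}\le\chi|m|^2e^{-T^2/(2\chi)}.$$
Apply the Cauchy–Schwarz inequality and integrate over $t\in[0,1]$. ∎

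### Proof of Remark 2

Merging consecutive leaves only deletes knots of the ROC curve, so Proposition 6 is unaffected.

Let $V'$ be the assigned rank after merging. Both $V$ and $V'$ lie in the interval $I$ of the merged leaf containing $X$, and $\mathbb E[(U-V')^2\mid X]\ge|I|^2/12$. Hence
$$\mathbb E(U-V)^2\le2\,\mathbb E(U-V')^2+2\,\mathbb E|I|^2\le26\,\mathbb E(U-V')^2 .$$
The proofs of Theorem 4(i) and Proposition 5 bound the left side from below, and Lemma 10 applies to the merged scoring function with $V'$. ∎

### Proof of Theorem 7

**Part (i).** Here $\chi=1$ and $\lambda=w/\sqrt d$, so
$$K(w)=\min\Big\{d,\ \frac{\sqrt{d\log(1/w)}}{w}\Big\}.$$
If $w=b\sqrt{\log r}/r$ with $b$ fixed, then $\sqrt{\log(1/w)}/w\sim r/b$ as $r\to\infty$.

Let $r\ge r_0$, with $r_0$ a large constant. The choice $b=1/4$ gives $K(w)\ge\min(d,3k)>2k$. The choice $b=20$ gives $10K(w)+2\le k$. Both values of $w$ are at most $w_0$, and Theorem 4 yields the two bounds.

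For $r<r_0$, the constant $w=\sqrt{\log r_0}/(4r_0)$ satisfies $K(w)>2k$, which gives the lower bound. The upper bound is trivial in this range.

**Part (ii).** Proposition 6 with $T=2\sqrt{\log(1/r)}$ gives
$$\mathrm{ROC}(s,\alpha)-\alpha\le6\delta\,r\sqrt{\log(1/r)} .$$
It remains to find $s\in\mathcal L_k$ with $\mathrm{AUC}(s)-1/2\ge c\,r\sqrt{\log(1/r)}$.

Now define $T$ by $\bar\Phi(T)=r^2$, and let $N(x)=\#\{j:x_j>T\}$. List all the rules $\{x:x_j>T\text{ for all }j\in S\}$, with $\#S=k$, in a uniformly random order. A point $x$ belongs to $\Lambda(x)=\binom{N(x)}k$ of them. Two points $x,x'$ are compared by the first rule containing at least one of them. If there are $n(x,x')$ such rules, then, averaging over the order,
$$\sigma(x,x'):=\mathbb E\,\mathrm{sgn}(s(x)-s(x'))=\frac{\Lambda(x)-\Lambda(x')}{n(x,x')},$$
with $0/0=0$. Note that $n(x,x')\le\Lambda(x)+\Lambda(x')$.

The function $\sigma$ is antisymmetric and depends only on the binary vectors $(\mathbb I\{x_j>T\})_j$. The likelihood ratio of such a vector is proportional to $e^{\omega N(x)}$, where
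$$\omega=\int_{T-\delta/\sqrt d}^T\frac{\varphi}{\Phi\bar\Phi}\ \ge\ \frac{c(1+T)}{\sqrt d}\ \ge\ c\sqrt{\frac{\log(1/r)}d}.$$
Here we used $\varphi(z)/(\Phi(z)\bar\Phi(z))\ge c(1+|z|)$.

Let $X\sim G$ and $X'\sim H$ be independent, and write $N=N(X)$ and $N'=N(X')$. Exchanging the two binary vectors on the event $\{N<N'\}$ gives
$$2\,\mathbb E\,\mathrm{AUC}(s)-1=\mathbb E\big[\sigma(X,X')\,(1-e^{-\omega(N-N')})\,\mathbb I\{N>N'\}\big].\tag{5}$$
The integrand is nonnegative.

The binomial variable $N'$ has mean $k^2$, variance in $[3k^2/4,k^2]$, and fourth central moment at most $4k^4$. Hölder's inequality gives $\mathbb E|N'-k^2|\ge0.3k$. The positive and negative parts of $N'-k^2$ thus both have mean at least $0.15k$. By the Paley–Zygmund inequality, the events $\{N'\le k^2-k/20\}$ and $\{N'\ge k^2\}$ each have probability at least $c$.

Since $N$ is stochastically larger than $N'$, the event $\{N\ge k^2,\ N'\le k^2-k/20\}$ has probability at least $c$. On this event,
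$$\frac{\Lambda(X')}{\Lambda(X)}\le\Big(\frac{N'}N\Big)^k\le e^{-1/20},\qquad\omega(N-N')\ge c\,r\sqrt{\log(1/r)} .$$
So (5) is at least $c\,r\sqrt{\log(1/r)}$, and some order of the rules achieves this value. ∎

### Proof of Proposition 8

By the Neyman–Pearson lemma, for a set $A$ depending on at most $k$ coordinates, the point $(H(A),G(A))$ lies on or below the strictly concave curve $\alpha\mapsto\Phi(\delta_k+\Phi^{-1}(\alpha))$. Half-spaces in a best set of $k$ coordinates attain this curve. Every maximizer of $G(A)-H(A)$ therefore corresponds to the point
$$(\alpha_0,\beta_0)=(\Phi(-\delta_k/2),\Phi(\delta_k/2)).$$
This point stays on the ROC curve whatever splits follow. Hence
$$d_\infty(s)\ge\rho(\alpha_0)-\beta_0=\Phi(\delta-\delta_k/2)-\Phi(\delta_k/2)\ge\varphi(\delta)(\delta-\delta_k).$$

To the left of $\alpha_0$, the ROC curve is at most $\beta_0$. The function $\rho$ is $C$-Lipschitz on $[\Phi(-\delta/2)/2,1]$. At least half of the gap $\rho(\alpha_0)-\beta_0$ therefore persists on an interval of length $c(\delta-\delta_k)$, which gives the bound on $d_1$.

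For the empirical algorithm, half-spaces form a VC class. By the uniform law of large numbers, the value of $G-H$ at the root split converges almost surely to $\beta_0-\alpha_0$. By strict concavity, its ROC point converges to $(\alpha_0,\beta_0)$, and the same two arguments apply in the limit. ∎
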